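# Borel Costs in Multimarginal Optimal Transport: Duality, Dual Attainment and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove Kantorovich duality and dual attainment for multimarginal optimal transport (MOT) with nonnegative Borel costs that need not be semicontinuous, bounded or finite. For $K$ marginals it suffices that, once any one coordinate is fixed, the tuples of infinite cost have product measure at most some $\beta<(1-1/K)^{K-1}$. A proportion $1/e$ of each section may therefore be forbidden, whatever the number of marginals. The constant is sharp: attainment can fail at the threshold, and a duality gap can occur immediately beyond it. Already for finite costs, the result extends the Beiglböck–Schachermayer theorem from two marginals to any finite number. We also find the sharp threshold $(1-1/K)^{K-\ell}$ when $\ell$ coordinates are fixed, and the sharp threshold $1/K$ for pairwise exclusions such as hard cores. These results follow from a criterion on the domain of the cost. For atomless marginals and domains with uniformly spread sections, this criterion is necessary and sufficient for feasibility together with attainment for every cost. The optimal potentials are mutually $c$-conjugate almost everywhere.

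**MSC:** 49Q22; 49N15; 90C46.

## 1 Introduction

Kantorovich duality expresses the least cost of coupling given probability measures as a supremum over potentials, one for each marginal. Much of what is known about optimal plans is read off from these potentials. Problems with three or more marginals arise in density functional theory and in the matching of teams [20]. Their costs can be unbounded, discontinuous or infinite, because particles repel or some combinations are not allowed.

Let $X_1,\ldots,X_K$ be Polish spaces with probability measures $\boldsymbol\mu=(\mu_1,\ldots,\mu_K)$, and let $\Pi(\boldsymbol\mu)$ be the set of their couplings on $X=\prod_kX_k$. For a Borel cost $c:X\to[0,\infty]$, set
$$
\mathsf{MOT}_c(\boldsymbol\mu)=\inf_{\pi\in\Pi(\boldsymbol\mu)}\int c\,d\pi,\qquad
\mathsf D_c(\boldsymbol\mu)=\sup\Big\{\sum_k\int f_k\,d\mu_k:\ \sum_kf_k(x_k)\le c(\boldsymbol x)\text{ on }X\Big\},
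$$
where the $f_k$ are bounded and Borel. Kellerer [16] proved that the two values agree if $c$ is lower semicontinuous or is dominated by a sum of integrable functions. For bounded continuous costs, Cheryala, Alaya and Bouzebda [6] construct mutually $c$-conjugate maximizers under a compactness or splitting hypothesis, and study their stability.

For general Borel costs the two values can differ. Beiglböck and Schachermayer [4] showed that for $K=2$ they agree if $c$ is finite almost everywhere for the product measure and some plan has finite cost. They also obtained a maximizer, which may fail to be integrable. The two-marginal theory rests on chains and cycles of pairs, and on the fact that the integral of $f_1(x_1)+f_2(x_2)$, when defined, does not depend on the coupling. Both tools fail for three marginals [21, 23]. To our knowledge, duality for $K\ge3$ was not known even for everywhere finite Borel costs.

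**Duality below a sharp threshold.** Call $F=\{c<\infty\}$ the *domain* of $c$. For $1\le\ell<K$, let
$$
\beta_\ell(F)=\max_{|S|=\ell}\ \operatorname*{ess\,sup}_{\boldsymbol x_S}\ \Big(\bigotimes_{k\notin S}\mu_k\Big)\{\boldsymbol z:(\boldsymbol x_S,\boldsymbol z)\notin F\},
$$
the essential supremum being taken for $\bigotimes_{k\in S}\mu_k$. This is the largest proportion of forbidden tuples once $\ell$ coordinates are fixed. Our main result is the implication
$$
\beta_\ell(F)<\Big(1-\frac1K\Big)^{K-\ell}\ \text{ for some }\ell
\quad\Longrightarrow\quad \mathsf{MOT}_c(\boldsymbol\mu)=\mathsf D_c(\boldsymbol\mu). \tag{1}
$$
If the value is finite, the dual problem also has a maximizer in a sense that extends that of [4] (Theorem 4). Nothing else is assumed about the cost or the marginals. The same conclusions hold if each point excludes mass at most $b<1/K$ from each other marginal. All these constants are optimal, for every $K$ and $\ell$ (Theorem 5).

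**A criterion on the domain.** We deduce (1) from a result for *spread* domains, in which every point can be completed to an allowed tuple by partners with uniformly bounded densities. For $K\ge3$, such a domain may be a hypersurface. The only obstruction is a *barrier*: a linear inequality that prevents admissible couplings from using part of the domain. Without a barrier, duality and attainment hold for every cost (Theorems 1 and 2). With a barrier, attainment fails for some cost, provided that the domain carries a coupling and one marginal is atomless (Theorem 3).

**The method.** We first prove a coercivity estimate for the dual objective, uniformly over the high sublevel sets of the cost. It shows that a small reserve of mass can absorb any much smaller defect in the marginals at bounded cost. We then cut nearly optimal partial plans into countably many layers and repair each layer with its own reserve. The same estimate bounds maximizing sequences and replaces the Arzelà–Ascoli argument of [6].

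**Organization of the paper.** Section 2 fixes the terminology. Sections 3 and 4 treat duality and attainment on spread domains. Section 5 determines the thresholds and gives two examples. Section 6 discusses earlier work, and Section 7 concludes. The appendix contains the auxiliary results.

## 2 Preliminaries and weak duality

**Notation and setting.** We allow any $K\ge2$. A *family* is a tuple $\boldsymbol f=(f_1,\ldots,f_K)$ of Borel functions $f_k:X_k\to[-\infty,\infty)$. We write $\oplus\boldsymbol f(\boldsymbol x)=\sum_kf_k(x_k)$. For a finite measure $\sigma$ on $X$, let $\partial\sigma$ be its tuple of marginals and $I(\sigma)=\int c\,d\sigma$. A measure *on* a set is one concentrated on that set. For a tuple $\boldsymbol\lambda$ of measures, put
$$
J_{\boldsymbol\lambda}(\boldsymbol f)=\sum_k\int f_k\,d\lambda_k,\qquad \|\boldsymbol\lambda\|=\sum_k\|\lambda_k\|_{\mathrm{TV}},\qquad J=J_{\boldsymbol\mu}.
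$$

A subset of $X$ is *negligible* if it lies in $\bigcup_k\{x_k\in N_k\}$ for some $\mu_k$-null sets $N_k$. A Borel set is negligible exactly when no coupling charges it (Theorem A.1). A property holds *quasi-everywhere* (q.e.) if it holds outside a negligible set.

**Dual potentials and attainment.** A family is *feasible* if $\oplus\boldsymbol f\le c$ on $X$. Integration gives weak duality: $J(\boldsymbol f)\le\mathsf{MOT}_c(\boldsymbol\mu)$ for every integrable feasible family. Integrable maximizers need not exist even for two marginals [4], so attainment is understood as follows.

**Definition 1 (Generalized maximizer).** Suppose that $\mathsf{MOT}_c(\boldsymbol\mu)<\infty$. A feasible family $\boldsymbol f$ is a *generalized maximizer* if
$$
\int(c-\oplus\boldsymbol f)\,d\pi\le I(\pi)-\mathsf{MOT}_c(\boldsymbol\mu)\qquad\text{for all }\pi\in\Pi(\boldsymbol\mu)\text{ with }I(\pi)<\infty. \tag{2}
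$$

Equivalently, $\int\oplus\boldsymbol f\,d\pi\ge\mathsf{MOT}_c(\boldsymbol\mu)$ for every plan of finite cost. For $K=2$ this is the notion of [4].

**Lemma 1 (Splitting and conjugacy).** *Let $\boldsymbol f$ be a generalized maximizer. Each $f_k$ is finite $\mu_k$-a.e., every optimal plan is concentrated on $\{\oplus\boldsymbol f=c\}$, and*
$$
f_k(x_k)=\inf_{\boldsymbol x_{\setminus k}}\Big\{c(\boldsymbol x)-\sum_{l\ne k}f_l(x_l)\Big\}\qquad\text{for }\mu_k\text{-a.e. }x_k. \tag{3}
$$
*If all the positive parts $f_k^+$ are integrable, then $\boldsymbol f$ is integrable and $J(\boldsymbol f)=\mathsf{MOT}_c(\boldsymbol\mu)$.*

*Proof.* The first two claims follow from (2). The infimum in (3) is at least $f_k$. It is universally measurable, since its strict sublevel sets are projections of Borel sets. If it exceeded $f_k+\delta$ on a set of measure $\delta'>0$, the left side of (2) would always be at least $\delta\delta'$. This is impossible along a minimizing sequence. Finally, if the $f_k^+$ are integrable, then $J(\boldsymbol f)=\int\oplus\boldsymbol f\,d\pi\ge\mathsf{MOT}_c(\boldsymbol\mu)$ for any plan $\pi$ of finite cost. Weak duality gives equality. ∎

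**Domains and barriers.** Let $F\subset X$ be Borel.

**Definition 2 (Spread domain).** The set $F$ is *spread* if there is $A<\infty$ such that, for each $k$, some probability measure $\rho^k$ on $F$ has $k$-th marginal $\mu_k$ and satisfies
$$
(\mathrm{pr}_k,\mathrm{pr}_l)_\#\rho^k\le A\,\mu_k\otimes\mu_l\qquad(l\ne k).
$$

Disintegrate $\rho^k=\int\rho^k_x\,\mu_k(dx)$. There is a Borel set $X_k^*$ of full measure such that, for $x\in X_k^*$,
$$
\rho_x^k\big(F\cap\{x_k=x\}\big)=1,\qquad(\mathrm{pr}_l)_\#\rho_x^k\le A\mu_l\quad(l\ne k). \tag{4}
$$
In particular, a negligible set is $\rho^k_x$-null for a.e. $x$, and $F$ is not negligible.

**Definition 3 (Neutral families and barriers).** A bounded family $\boldsymbol v$ is *neutral* if $\oplus\boldsymbol v=0$ q.e. on $F$. A *barrier* is a bounded family $\boldsymbol u$ that is not neutral and satisfies
$$
\oplus\boldsymbol u\le0\ \text{ q.e. on }F,\qquad J(\boldsymbol u)\ge0. \tag{5}
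$$
A tuple of finite nonnegative measures $\lambda_k\ll\mu_k$ is *balanced* if $J_{\boldsymbol\lambda}(\boldsymbol v)=0$ for all neutral $\boldsymbol v$.

Constants with zero sum are neutral, so the components of a balanced tuple have a common mass $|\boldsymbol\lambda|$. If $\sigma$ is a finite measure on $F$ with absolutely continuous marginals, then $\partial\sigma$ is balanced.

If $F$ is spread and has no barrier, then $\boldsymbol\mu$ is balanced. Otherwise some neutral $\boldsymbol v$ has $J(\boldsymbol v)>0$, and subtracting $J(\boldsymbol v)$ from $v_1$ produces a barrier.

**Lemma 2 (Trimming).** *Given a finite measure $\sigma$ on $X$ and a tuple $\boldsymbol\nu$ of finite measures, there is a measure $\tau\le\sigma$ with $\partial\tau\le\boldsymbol\nu$ and $\sigma(X)-\tau(X)\le\|\partial\sigma-\boldsymbol\nu\|$.*

*Proof.* Let $\sigma_k$ be the $k$-th marginal of $\sigma$ and $\theta_k=d(\sigma_k\wedge\nu_k)/d\sigma_k$. Take $d\tau=\min_k\theta_k(x_k)\,d\sigma$, and use $1-\min_k\theta_k\le\sum_k(1-\theta_k)$. ∎

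## 3 Kantorovich duality on spread domains

In this section, $c:X\to[0,\infty]$ is Borel and its domain $F$ is spread and has no barrier. For integers $M\ge1$, set
$$
G_k^M=\{x\in X_k^*:\rho_x^k(c\le M)\ge\tfrac12\},\qquad G^M=\prod_kG_k^M,\qquad F_M=\{c\le M\}\cap G^M.
$$
Then $G_k^M\uparrow X_k^*$, and $F_M$ increases to $F$ up to a negligible set. In particular,
$$
e_M:=\sum_k\mu_k(X_k\setminus G_k^M)\longrightarrow0.
$$
By (4), $\rho_x^k(F_M)\to1$ for each $x\in X_k^*$. Moreover, once $Ae_M\le1/4$,
$$
\rho_x^k(F_M)\ge\tfrac14\qquad(x\in G_k^M). \tag{6}
$$
Let $\mathcal B_M$ be the set of balanced tuples $\boldsymbol\lambda$ with each $\lambda_k$ concentrated on $G_k^M$.

### 3.1 A uniform coercivity estimate

We measure a bounded family modulo neutral families by
$$
t_M(\boldsymbol u)=\max\Big\{0,\ \inf_{\boldsymbol v\text{ neutral}}\sum_k\operatorname*{ess\,sup}_{G_k^M}(u_k+v_k)\Big\}.
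$$

**Proposition 1 (Coercivity).** *There are $M_0$ and $\eta\in(0,1]$ with the following property. Let $M\ge M_0$, let $\boldsymbol\lambda\in\mathcal B_M$ satisfy $\|\boldsymbol\lambda-\boldsymbol\mu\|\le\eta$, and let $\boldsymbol u$ be a bounded family with $\oplus\boldsymbol u\le0$ q.e. on $F_M$. Then*
$$
J_{\boldsymbol\lambda}(\boldsymbol u)\le-\eta\,t_M(\boldsymbol u).
$$

*Proof.* For neutral $\boldsymbol v$ we have $J_{\boldsymbol\lambda}(\boldsymbol u)\le|\boldsymbol\lambda|\sum_k\operatorname{ess\,sup}_{G_k^M}(u_k+v_k)$. This settles the case $t_M(\boldsymbol u)=0$.

If the proposition fails, there are therefore $M_n\ge n$ satisfying (6), tuples $\boldsymbol\lambda^n\in\mathcal B_{M_n}$ with $\|\boldsymbol\lambda^n-\boldsymbol\mu\|\le1/n$, and bounded families $\boldsymbol u^n$ such that
$$
\oplus\boldsymbol u^n\le0\text{ q.e. on }F_{M_n},\qquad t_n:=t_{M_n}(\boldsymbol u^n)>0,\qquad J_{\boldsymbol\lambda^n}(\boldsymbol u^n)>-t_n/n.
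$$

*Step 1: Normalization.* Write $a_k^n=\operatorname{ess\,sup}_{G_k^{M_n}}u_k^n$. After adding a neutral family and rescaling, we may assume that $\sum_ka_k^n=1$ and $1/2\le t_n\le1$. Set
$$
g_k^n=\min\{1,(a_k^n-u_k^n)^+\}.
$$
Quasi-everywhere on $F_{M_n}$, the numbers $a_k^n-u_k^n(x_k)$ are nonnegative and have sum at least $1$. Hence $\oplus\boldsymbol g^n\ge1$ q.e. on $F_{M_n}$. Also
$$
u_k^n\le a_k^n-g_k^n\qquad\text{a.e. on }G_k^{M_n}. \tag{7}
$$
Thus $J_{\boldsymbol\lambda^n}(\boldsymbol g^n)\le|\boldsymbol\lambda^n|+1/n$. Since $0\le g_k^n\le1$, it follows that $\limsup_nJ(\boldsymbol g^n)\le1$.

*Step 2: The weak limit.* Pass to a subsequence with $g_k^n\to g_k$ weakly in $L^2(\mu_k)$ for all $k$, where $0\le g_k\le1$. By Mazur's lemma, suitable convex combinations of the tails of $(\boldsymbol g^n)$ converge to $\boldsymbol g$ a.e. in every component. Hence $\oplus\boldsymbol g\ge1$ q.e. on each $F_M$, and so q.e. on $F$. Moreover, $J(\boldsymbol g)\le1$. The family $(1/K-g_k)_k$ satisfies (5), so it is neutral.

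*Step 3: Convergence in $L^1$.* Let $\boldsymbol w^n=\boldsymbol g-\boldsymbol g^n$. Then $|w_k^n|\le1$, and $\oplus\boldsymbol w^n\le0$ q.e. on $F_{M_n}$ by Step 2. Integration against $\rho_x^k$ gives, for a.e. $x$ and all $n$,
$$
\rho_x^k(F_{M_n})\,w_k^n(x)\le-\sum_{l\ne k}\int_{F_{M_n}}w_l^n(z_l)\,\rho_x^k(d\boldsymbol z). \tag{8}
$$
For fixed $x$, we have $\rho_x^k(F_{M_n})\to1$, and the other marginals of $\rho_x^k$ have bounded densities. Weak convergence therefore makes the right side tend to zero. So $(w_k^n)^+\to0$ a.e. and in $L^1(\mu_k)$. Since $\int w_k^n\,d\mu_k\to0$, we obtain $\|w_k^n\|_{L^1}\to0$.

*Step 4: A uniform upper bound.* Return to (8) and use (4) and (6). Almost everywhere on $G_k^{M_n}$,
$$
w_k^n\le\delta_n:=4A\sum_l\|w_l^n\|_{L^1}\longrightarrow0.
$$
By (7), $u_k^n+g_k-1/K\le a_k^n-1/K+\delta_n$ there. Since $(g_k-1/K)_k$ is neutral, $t_n\le K\delta_n$. This contradicts $t_n\ge1/2$. ∎

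### 3.2 Absorption of small defects

**Lemma 3 (Exact couplings on sublevel sets).** *If $M\ge M_0$, every $\boldsymbol\lambda\in\mathcal B_M$ with $\|\boldsymbol\lambda-\boldsymbol\mu\|<\eta$ is the marginal tuple of a measure on $F_M$.*

*Proof.* Let $\mathcal U$ be the set of these tuples. For $\boldsymbol\lambda'\in\mathcal U$, apply Theorem A.1 to the cost $\mathbf 1_{X\setminus F_M}$ and the marginals $\boldsymbol\lambda'/|\boldsymbol\lambda'|$. The dual value is zero by Proposition 1. Restricting a nearly optimal coupling to $F_M$ gives
$$
\boldsymbol\lambda'=\partial\sigma+\boldsymbol h,
$$
where $\sigma$ is a measure on $F_M$ and $\boldsymbol h\in\mathcal B_M$ is as small as we wish.

Fix $\boldsymbol\lambda\in\mathcal U$, and put $r=\eta-\|\boldsymbol\lambda-\boldsymbol\mu\|$ and $\boldsymbol h^1=0$. Suppose that $\boldsymbol h^n\in\mathcal B_M$ and $\|\boldsymbol h^n\|<2^{-n}r$. Then $\boldsymbol\lambda+2^n\boldsymbol h^n\in\mathcal U$, so we can write
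$$
2^{-n}\boldsymbol\lambda+\boldsymbol h^n=\partial\sigma^n+\boldsymbol h^{n+1},
$$
with $\sigma^n$ on $F_M$, $\boldsymbol h^{n+1}\in\mathcal B_M$ and $\|\boldsymbol h^{n+1}\|<2^{-n-1}r$. Summing over $n\ge1$ gives $\boldsymbol\lambda=\partial\sum_n\sigma^n$. ∎

### 3.3 Absence of a duality gap

**Theorem 1 (Duality).** *Let $c:X\to[0,\infty]$ be Borel. If its domain is spread and has no barrier, then $\mathsf{MOT}_c(\boldsymbol\mu)=\mathsf D_c(\boldsymbol\mu)$ in $[0,\infty]$.*

*Proof.* By weak duality, we may assume that $D=\mathsf D_c(\boldsymbol\mu)<\infty$. We construct couplings whose costs approach $D$.

*Step 1: Partial plans.* Theorem A.1 provides $\pi_n\in\Pi(\boldsymbol\mu)$ with $\int\min(c,n)\,d\pi_n\le D+1/n$. The restriction $\sigma^n$ of $\pi_n$ to $\{c<n\}$ satisfies
$$
\partial\sigma^n\le\boldsymbol\mu,\qquad\sigma^n(X)\to1,\qquad I(\sigma^n)\le D+1/n.
$$

*Step 2: Decomposition into layers.* Choose $j_0\ge M_0$ with $Ke_{j_0}<\eta/2$. Below, $j$ ranges over the integers $j\ge j_0$. Set $H_{j_0}=G^{j_0}$, and $H_j=G^j\setminus G^{j-1}$ for $j>j_0$.

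The marginal densities of $\sigma^n|_{H_j}$ lie in $[0,1]$. Along a diagonal subsequence they converge weakly in $L^2$ to the densities of a tuple $\boldsymbol\nu^j\in\mathcal B_j$, and $I(\sigma^n|_{H_j})$ converges to a number $d_j$. Then $\sum_jd_j\le D$. The tuples $\boldsymbol\lambda^j=\sum_{i\le j}\boldsymbol\nu^i\in\mathcal B_j$ satisfy $\boldsymbol\lambda^j\le\boldsymbol\mu$ and $|\boldsymbol\lambda^j|\ge1-e_j$. Hence
$$
\sum_j\boldsymbol\nu^j=\boldsymbol\mu,\qquad\|\boldsymbol\lambda^j-\boldsymbol\mu\|<\eta/2.
$$

*Step 3: A reserve for each layer.* Fix $\varepsilon\in(0,1)$, and set $\delta_j=\varepsilon2^{-j}$ and $a_j=1-\sum_{i\ge j}\delta_i\in(0,1)$. Exchanging the order of summation gives
$$
\boldsymbol\mu=\sum_j\big(a_j\boldsymbol\nu^j+\delta_j\boldsymbol\lambda^j\big). \tag{9}
$$
For fixed $j$, Mazur's lemma gives convex combinations of the measures $\sigma^n|_{H_j}$ whose marginals tend to $\boldsymbol\nu^j$ in norm and whose costs tend to $d_j$. Trimming one of them by Lemma 2, we obtain a measure $\tau^j$ on $F$ with
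$$
\boldsymbol h^j:=\boldsymbol\nu^j-\partial\tau^j\in\mathcal B_j,\qquad\|\boldsymbol h^j\|\le\delta_j\eta/2,\qquad I(\tau^j)\le d_j+\delta_j.
$$

*Step 4: Repair.* Lemma 3 gives a measure $\gamma^j$ on $F_j$ with $\partial\gamma^j=\boldsymbol\lambda^j+a_j\boldsymbol h^j/\delta_j$. Its mass is at most $2$, so $I(\gamma^j)\le2j$. By (9), the measure $\pi=\sum_j(a_j\tau^j+\delta_j\gamma^j)$ belongs to $\Pi(\boldsymbol\mu)$, and
$$
I(\pi)\le D+\sum_j(1+2j)\delta_j\le D+5\varepsilon.\qquad∎
$$

## 4 Dual optimizers and stability of values

### 4.1 Existence of conjugate maximizers

**Theorem 2 (Dual attainment).** *Under the hypotheses of Theorem 1, suppose that $\mathsf{MOT}_c(\boldsymbol\mu)<\infty$. Then there is a generalized maximizer. It can be chosen integrable if $c\le\oplus\boldsymbol a$ on $F$ for some nonnegative integrable family $\boldsymbol a$. It can be chosen essentially bounded if $c$ is bounded on $F$.*

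*Proof.* Fix a plan $\pi_0$ of finite cost. By Theorem 1, there are bounded feasible families $\boldsymbol f^n$ with $0\le J(\boldsymbol f^n)\to\mathsf{MOT}_c(\boldsymbol\mu)$.

*Step 1: Normalization.* Choose $M\ge M_0$ so large that $\boldsymbol\lambda=\partial(\pi_0|_{G^M})\in\mathcal B_M$ satisfies $\|\boldsymbol\lambda-\boldsymbol\mu\|\le\min\{\eta,1/(8A)\}$. Feasibility gives
$$
J_{\boldsymbol\lambda}(\boldsymbol f^n)=J(\boldsymbol f^n)-\int_{X\setminus G^M}\oplus\boldsymbol f^n\,d\pi_0\ge-I(\pi_0).
$$
Proposition 1 applies to $\boldsymbol u=\boldsymbol f^n-(M,0,\ldots,0)$ and gives $t_M(\boldsymbol u)\le(M+I(\pi_0))/\eta$.

Adding a neutral family changes neither $J$ nor $J_{\boldsymbol\lambda}$, and it preserves the inequality $\oplus\boldsymbol f^n\le c$ quasi-everywhere. Constants with zero sum are neutral. We may therefore assume that $f_k^n\le C$ a.e. on $G_k^M$ for all $k$, with $C>0$ independent of $n$.

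*Step 2: A pointwise upper bound.* We have $\sum_k\int(C-f_k^n)\,d\lambda_k\le KC+I(\pi_0)$, with nonnegative integrands. By Markov's inequality and the choice of $M$, there is $R>0$ such that
$$
\sum_k\mu_k(f_k^n<-R)\le\frac1{4A}\qquad\text{for all }n.
$$
For $x\in X_k^*$, let $m_k(x)=\min\{j\ge1:x\in G_k^j\}$. By (4), the set
$$
\{\boldsymbol z:\ c(\boldsymbol z)\le m_k(x),\ f_l^n(z_l)\ge-R\text{ for all }l\ne k\}
$$
has $\rho_x^k$-measure at least $1/4$. Consequently $f_k^n\le b_k:=m_k+(K-1)R$ almost everywhere.

*Step 3: Passage to the limit.* Apply Theorem A.2 to the functions $b_k-f_k^n$ on the disjoint union of the spaces $X_k$. Convex combinations of the tails of $(\boldsymbol f^n)$ then converge a.e. to a family $\boldsymbol f$ with $f_k\le b_k$. Set $f_k=-\infty$ on the countably many exceptional null sets, so that $\boldsymbol f$ is feasible everywhere. Fatou's lemma, applied to the nonnegative slacks, gives (2).

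*Step 4: Integrability.* If $c\le\oplus\boldsymbol a$ on $F$, then Markov's inequality and (4) give
$$
m_k(x)\le1+2\int c\,d\rho_x^k\le1+2a_k(x)+2AJ(\boldsymbol a).
$$
So each $f_k^+$ is integrable, and Lemma 1 applies. If $c$ is bounded on $F$, then all $f_k$ are at most some constant $B$. Equation (3) then gives $f_k\ge-(K-1)B$ a.e. ∎

### 4.2 A characterization of the domains with attainment

Suppose that $F$ is spread and has no barrier, and apply Lemma 3 to the cost that is $0$ on $F$ and $\infty$ elsewhere. The sets $G_k^M$ then have full measure. We obtain $\eta_0\in(0,1]$, depending only on $F$ and $\boldsymbol\mu$, such that
$$
\boldsymbol\lambda\text{ balanced},\ \ \|\boldsymbol\lambda-\boldsymbol\mu\|<\eta_0\quad\Longrightarrow\quad\boldsymbol\lambda=\partial\gamma\text{ for a measure }\gamma\text{ on }F. \tag{10}
$$

**Theorem 3 (Barriers are the only obstruction).** *Let $F$ be spread, and suppose that some marginal has no atoms. The following are equivalent.*

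1. *$F$ has no barrier.*
2. *Every non-negligible Borel subset of $F$ is charged by a coupling on $F$.*
3. *$F$ carries a coupling, and every Borel cost $c\ge0$ with domain $F$ and finite value has a generalized maximizer.*

*Statements 1 and 2 are equivalent without the assumption on atoms.*

*Proof.* *1 implies 2.* Let $B\subset F$ be Borel and non-negligible. Let $\tau\ne0$ be the restriction to $B$ of a coupling that charges it. For small $\varepsilon>0$, (10) gives a measure $\gamma$ on $F$ with $\partial\gamma=\boldsymbol\mu-\varepsilon\,\partial\tau$. The coupling $\gamma+\varepsilon\tau$ charges $B$.

*2 implies 1.* If $\boldsymbol u$ is a barrier, then $F\cap\{\oplus\boldsymbol u<0\}$ is not negligible. A coupling $\pi$ on $F$ that charges this set gives $J(\boldsymbol u)=\int\oplus\boldsymbol u\,d\pi<0$, a contradiction.

*1 implies 3.* Use (10) and Theorem 2.

*3 implies 2.* Suppose that no coupling on $F$ charges a non-negligible Borel set $B\subset F$, and take $\tau$ as above. Say $\mu_1$ has no atoms. There are disjoint Borel sets $D_n\subset X_1$ with $\mu_1(D_n)\le2^{-n}$ and $\tau(x_1\in D_n)>0$. Put $\varphi=\sum_nn\mathbf 1_{D_n}$, and define
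$$
c=0\text{ on }B,\qquad c(\boldsymbol x)=\varphi(x_1)\text{ on }F\setminus B,\qquad c=\infty\text{ elsewhere}.
$$
Every coupling on $F$ has the finite cost $\int\varphi\,d\mu_1$ and is optimal. Fix such a coupling $\pi$.

Let $\boldsymbol f$ be a generalized maximizer and $\boldsymbol w=\boldsymbol f-(\varphi,0,\ldots,0)$. Then $\oplus\boldsymbol w\le0$ on $F$, with equality $\pi$-a.e. Choose $R$ with $\sum_l\mu_l(w_l<-R)\le1/(2A)$. By (4), $w_k\le(K-1)R$ a.e. for each $k$. Equality under $\pi$ then shows that each $w_k$ is also essentially bounded below. On $B$, however, feasibility gives $\varphi(x_1)\le-\oplus\boldsymbol w(\boldsymbol x)$. So $\varphi(x_1)$ is $\tau$-essentially bounded, a contradiction. ∎

### 4.3 Value bounds

The total variation bound of [6] has a local counterpart when some tuples are forbidden.

**Corollary 1 (Local Lipschitz stability).** *Let the domain $F$ of $c$ be spread and have no barrier, and let $0\le c\le L$ on $F$. If $\boldsymbol\nu,\boldsymbol\nu'$ are balanced probability tuples at distance less than $\eta_0/2$ from $\boldsymbol\mu$, then*
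$$
|\mathsf{MOT}_c(\boldsymbol\nu)-\mathsf{MOT}_c(\boldsymbol\nu')|\le\frac{4KL}{\eta_0}\|\boldsymbol\nu-\boldsymbol\nu'\|.
$$

*Proof.* Both values lie in $[0,L]$ by (10). So we may assume that $\varepsilon=2K\|\boldsymbol\nu-\boldsymbol\nu'\|/\eta_0$ lies in $(0,1)$. Let $\pi\in\Pi(\boldsymbol\nu)$ be a coupling on $F$. Lemma 2 gives $\tau\le\pi$ with $\boldsymbol h=\boldsymbol\nu'-\partial\tau\ge0$ and $\|\boldsymbol h\|\le\varepsilon\eta_0/2$. By (10), $\boldsymbol\nu'+(1-\varepsilon)\boldsymbol h/\varepsilon=\partial\gamma$ for some $\gamma$ on $F$. The measure $(1-\varepsilon)\tau+\varepsilon\gamma$ lies in $\Pi(\boldsymbol\nu')$ and costs at most $I(\pi)+2L\varepsilon$. Now exchange $\boldsymbol\nu$ and $\boldsymbol\nu'$. ∎

## 5 Sharp thresholds for forbidden tuples

### 5.1 Dense domains and pairwise exclusions

We rule out barriers with the sharp form of Feige's inequality. This inequality is known [12, 19, 24], and Appendix A.1 gives a complete proof.

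**Lemma 4 (Small deviations).** *Let $n,\ell\ge1$ be integers and $a>0$. If $Y_1,\ldots,Y_n\ge-a$ are independent, bounded and centered, then*
$$
\mathbb P\Big(\sum_iY_i<\ell a\Big)\ge\Big(1-\frac1{n+\ell}\Big)^n.
$$

**Theorem 4 (Duality below the thresholds).** *Let $c:X\to[0,\infty]$ be Borel with domain $F$. Assume one of the following conditions.*

- **(D)** *$\beta_\ell(F)<(1-1/K)^{K-\ell}$ for some $1\le\ell<K$.*
- **(E)** *There are $b<1/K$ and Borel sets $B_{kl}\subset X_k\times X_l$, $k<l$, all of whose sections in either variable have marginal measure at most $b$. Moreover, $c(\boldsymbol x)<\infty$ whenever $(x_k,x_l)\notin B_{kl}$ for all $k<l$.*

*Then $F$ is spread and has no barrier, and every neutral family has a.e. constant components. Consequently,*
$$
\mathsf{MOT}_c(\boldsymbol\mu)=\mathsf D_c(\boldsymbol\mu).
$$
*If this value is finite, there is a generalized maximizer with the properties stated in Lemma 1 and Theorem 2.*

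*Proof.* Under (D), Fubini's theorem gives $\beta_1(F)\le\beta_\ell(F)<1$. Under (E), choosing the coordinates successively gives $1-\beta_1(F)\ge\prod_{j=1}^{K-1}(1-jb)>0$. In both cases, let $\rho_x^k$ be the product of the other marginals, conditioned on the section of $F$ at $x_k=x$. This shows that $F$ is spread, with $A=1/(1-\beta_1(F))$.

Let $\boldsymbol u$ be a bounded family satisfying (5), and put $Y_k=\int u_k\,d\mu_k-u_k$. Under the product measure the $Y_k$ are independent and centered, and
$$
\sum_kY_k(x_k)\ge0\qquad\text{q.e. on }F. \tag{11}
$$
It suffices to prove that every $Y_k$ vanishes a.e. Indeed, the $u_k$ are then constant, and (5) forces their sum to be zero.

*Case (D).* Let $r_k=-\operatorname{ess\,inf}Y_k\ge0$, and suppose that some $r_k$ is positive. Let $S$ index the $\ell$ largest of these numbers, and let $a>0$ be their average. Then $Y_l\ge-a$ a.e. for $l\notin S$.

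For $\varepsilon>0$, the set of $\boldsymbol x_S$ with $\sum_{k\in S}Y_k(x_k)\le-\ell a+\varepsilon$ has positive measure. For almost every such $\boldsymbol x_S$, (11) forbids almost every completion with $\sum_{l\notin S}Y_l<\ell a-\varepsilon$. Letting $\varepsilon\downarrow0$ and using Lemma 4 with $n=K-\ell$, we find
$$
\beta_\ell(F)\ge\mathbb P\Big(\sum_{l\notin S}Y_l<\ell a\Big)\ge\Big(1-\frac1K\Big)^{K-\ell}.
$$
This contradicts (D).

*Case (E).* Let $Q_k$ be the quantile function of $Y_k$, and let $\varepsilon>0$ be small. Choose the coordinates one at a time, in any order. After $j$ choices, mass at most $jb$ is excluded from the next marginal $\mu_k$. We can thus choose a compatible $x_k$, outside the exceptional null set of (11), with $Y_k(x_k)\le Q_k(jb+\varepsilon)$. Apply (11), average over the $K$ cyclic orders, and let $\varepsilon\downarrow0$. This gives
$$
\sum_k\frac1K\sum_{j=0}^{K-1}Q_k(jb+)\ge0.
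$$
Since $Q_k(jb+)\le Q_k$ on $(j/K,(j+1)/K)$, the $k$-th term is at most $\int_0^1Q_k=0$. Equality must hold for every $k$, so $Q_k$ is constant on each interval $(jb,(j+1)/K)$. Consecutive intervals overlap because $b<1/K$, and together they cover $(0,1)$. Hence $Y_k=0$ a.e.

Theorems 1 and 2 now apply. ∎

Condition (D) holds for every cost that is finite almost everywhere for the product measure. Condition (E) covers costs $\sum_{k<l}w(x_k-x_l)$ on $(\mathbb R^d)^K$, where $w\ge0$ is any Borel function that is finite outside $\overline B(0,r)$ and $\sup_{k,x}\mu_k(\overline B(x,r))<1/K$. This includes the Coulomb cost, with $r=0$, and hard spheres.

### 5.2 Optimality of the constants

**Theorem 5 (Sharpness).** *Let $K\ge2$ and $1\le\ell<K$.*

1. *Some cost of finite value with $\beta_\ell(F)=(1-1/K)^{K-\ell}$ has no generalized maximizer. The same holds for pairwise exclusions with $b=1/K$.*
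2. *For every $\beta>(1-1/K)^{K-\ell}$, there are marginals and a cost with $\beta_\ell(F)\le\beta$ and $\mathsf D_c(\boldsymbol\mu)<\mathsf{MOT}_c(\boldsymbol\mu)<\infty$. The same holds for pairwise exclusions with any $b>1/K$. The gap persists if integrable potentials are allowed.*

*Proof.* *Part 1.* Take Lebesgue measure on $X_k=[0,1)$, and let $N(\boldsymbol x)$ be the number of coordinates below $1/K$. The domain $F^+=\{N\ge1\}$ has $\beta_\ell(F^+)=(1-1/K)^{K-\ell}$. The domain $F^-=\{N\le1\}$ is defined by pairwise exclusions with $b=1/K$.

Both domains have $\beta_1<1$, so they are spread. Both carry the law of $(U+k/K\bmod1)_k$ with $U$ uniform, under which $N=1$. The family $u_k=\pm(1/K-\mathbf 1_{[0,1/K)})$ is a barrier for $F^\pm$. Theorem 3 gives the required costs.

*Part 2.* Let $X_1=X_2=[0,1]$, and let $X_k=\{0,1\}$ for $k\ge3$. For $\varepsilon\in(0,1)$, let $\boldsymbol\mu$ be the marginals of
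$$
\pi_\varepsilon=\frac{1-\varepsilon}K\sum_{k=1}^K\delta_{\boldsymbol e_k}+\varepsilon\,\mathrm{Law}(U,1-U,0,\ldots,0),
$$
where the $\boldsymbol e_k$ are the unit vectors. Put $s(\boldsymbol x)=\sum_kx_k-1$. Define $c^\pm$ to be $0$ where $\pm s>0$, $1$ where $s=0$, and $\infty$ where $\pm s<0$.

Every coupling satisfies $\int s\,d\pi=0$. Plans of finite cost therefore lie on $\{s=0\}$, and $\mathsf{MOT}_{c^\pm}(\boldsymbol\mu)=1$.

Let $\boldsymbol f$ be integrable and feasible for $c^\pm$. For $\delta>0$, the tuples $(t,1-t\pm\delta,0,\ldots,0)$ in $X$ have cost zero. Integrating over $t$ and letting $\delta\downarrow0$ gives
$$
\int_0^1f_1+\int_0^1f_2+\sum_{k\ge3}f_k(0)\le0.
$$
Hence $J(\boldsymbol f)=\int\oplus\boldsymbol f\,d\pi_\varepsilon\le1-\varepsilon$.

A tuple forbidden by $c^+$ has no coordinate equal to $1$, so $\beta_\ell\le(1-(1-\varepsilon)/K)^{K-\ell}$. The domain of $c^-$ is defined by the exclusions $x_k+x_l>1$, whose sections have measure at most $1/K+\varepsilon$. Take $\varepsilon$ small. ∎

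### 5.3 Two three-marginal examples

**Example 1 (A conservation law).** Let the three marginals be uniform on $[-1,1]$, and let $F=\{x_1+x_2+x_3=0\}$. This set has product measure zero. The uniform measures on its sections show that it is spread, with $A=2$.

Let $\xi$ be uniform on the unit sphere of $\mathbb R^3$, and let $v_1,v_2,v_3$ be unit vectors with zero sum. By Archimedes' theorem, the law of $(\langle\xi,v_k\rangle)_k$ is a coupling on $F$. It has a positive density on an open disc whose coordinate projections are $(-1,1)$.

If $\boldsymbol u$ satisfies (5), then $u_1(s)+u_2(t)+u_3(-s-t)=0$ a.e. on this disc. Applying $\partial_s\partial_t$ in the sense of distributions shows that $u_3$ is affine a.e. By symmetry, so are $u_1$ and $u_2$. An affine function that vanishes on the disc vanishes on $F$, so $\boldsymbol u$ is neutral. Theorems 1 and 2 therefore apply to every nonnegative Borel cost with this domain.

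**Example 2 (The uniform density bound is needed).** Let $X_1=X_2=[-1,0]\cup\mathbb N$ and $X_3=\mathbb N=\{1,2,\ldots\}$, with
$$
\mu_1=\mu_2=\tfrac12\mathrm{Leb}|_{[-1,0]}+\sum_j2^{-j-1}\delta_j,\qquad\mu_3=\sum_j2^{-j}\delta_j.
$$
For $s,t\in[-1,0]$ and $j\in\mathbb N$, the following table defines a domain $F$, a cost $c$ on $F$, and a coupling $\rho$.

| Tuples | Cost $c$ | Measure $\rho$ |
|---|---|---|
| $(s,t,1)$ with $t\le s$ | $\mathbf 1_{\{t=s\}}$ | $\frac12\,ds\,dt$ |
| $(s,j,j)$ | $2^j$ | $2^{-j-1}(-s)\,ds$ |
| $(j,t,j)$ | $2^j$ | $2^{-j-1}(1+t)\,dt$ |
| $(j,j,j+1)$ | $0$ | $2^{-j-2}$ |

The coupling $\rho$ is equivalent to the product measure restricted to $F$. If $\boldsymbol u$ satisfies (5), then $\oplus\boldsymbol u=0$ holds $\rho$-a.e. The second and third rows make $u_1$ and $u_2$ constant a.e. on $[-1,0]$, and it follows that $\boldsymbol u$ is neutral. So $F$ has no barrier.

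For a coupling on $F$, let $\alpha_j$ be the mass of the tuples $(s,j,j)$. The first two marginals show that the tuples $(j,t,j)$ also have mass $\alpha_j$. The third marginal then gives $\alpha_{j+1}=\alpha_j/2$. Finite cost forces all $\alpha_j$ to vanish. The part of the plan on the triangle then has equal first and second marginals, so it lies on the diagonal. Thus $\mathsf{MOT}_c(\boldsymbol\mu)=1/2$.

Shifting the diagonal as in Theorem 5 gives $\mathsf D_c(\boldsymbol\mu)=0$. Hence absolute continuity cannot replace the bound $A$ in Definition 2.

## 6 Related works

**Duality for measurable costs.** Kellerer's theorem for bounded Borel costs [16] is the only duality result used here. Kršek and Pammer [17] treat adapted multimarginal transport with measurable costs bounded above. The closest predecessor of Theorem 4 is [4], which corresponds to $K=2$ and $\beta_1(F)=0$. It builds on the connectedness arguments of [2].

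We take from [4] the notion of a nonintegrable maximizer and the use of almost everywhere convergent convex combinations. Beiglböck, Léonard and Schachermayer [3] identify the two-marginal dual value with a limit of partial transport values, which is the idea behind Step 1 of Theorem 1. The shifted diagonal in our counterexamples is the standard two-marginal example of a gap [3, 4]. The equivalence of the first two statements of Theorem 3 parallels the quasi-sure no-arbitrage theorem of Bouchard and Nutz [5].

**Splitting potentials and repulsive costs.** Griessler [14] constructs measurable splitting families for finite continuous costs, and [6] develops the conjugate representation for bounded continuous costs. Petrache [21] showed that the cycle decomposition fails for three marginals. The halving chain in Example 2 is modeled on his construction.

Duality and attainment for Coulomb and related radial costs are proved in [7, 9, 13]. The bound $1/K$ on the atoms of the marginals appears in [7]. Condition (E) allows arbitrary Borel interactions and arbitrary exclusion relations.

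**Hypergraph matchings and small deviations.** The reserves of Section 3 adapt the absorbing method of Rödl, Ruciński and Szemerédi [22]. The link between degree thresholds for fractional matchings and tail bounds for independent sums appears in [1]. Ferber and Jain [11] connect such thresholds with Feige's inequality [10]. For finite spaces with uniform marginals, feasibility under (E) corresponds to the fractional multipartite Hajnal–Szemerédi theorem [18].

The sharp constant in Lemma 4 comes from the proof of Gaffke's conjecture by Vlassis and Thomas [24], combined with Grünbaum's inequality as in [12, 19]. Appendix A.1 reconstructs that argument, and we claim no novelty for it.

## 7 Conclusion

Kantorovich duality and generalized dual attainment hold for all finite nonnegative Borel costs and any finite number of marginals. They persist when a proportion of each section is forbidden, up to the exact thresholds of Theorems 4 and 5. On spread domains that carry a coupling, with one atomless marginal, attainment for all costs is equivalent to the absence of a barrier.

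Theorem 3 characterizes attainment, but it does not decide which barriers also produce a duality gap. Domains that are not spread remain open as well. Example 2 shows that bounded barriers cannot detect every obstruction there.

## A Appendix

### A.1 Proof of Lemma 4

*Step 1: Reductions.* Rescale so that $a=1$. It suffices to treat $\ell=1$. Indeed, put $N=n+\ell-1$ and add $\ell-1$ independent variables, each equal to $N$ with probability $1/(N+1)$ and to $-1$ otherwise. The enlarged sum is below $1$ exactly when all the new variables equal $-1$ and $\sum_{i\le n}Y_i<\ell$. The bound for $N$ variables and $\ell=1$ then gives the claim.

Every centered law is a mixture of centered laws on at most two points of its support. Variables equal to zero may be dropped, since $(n/(n+1))^n$ decreases with $n$. We may thus assume that $Y_i\in\{-\gamma_i,\alpha_i\}$, where
$$
1\ge\gamma_1\ge\cdots\ge\gamma_n>0,\qquad\alpha_i>0,\qquad p_i=\mathbb P(Y_i=\alpha_i)=\frac{\gamma_i}{\alpha_i+\gamma_i}.
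$$

*Step 2: Chain laws.* Let $\xi_0,\xi_1,\ldots$ be independent standard exponential variables. For $S\subset[r]=\{1,\ldots,r\}$, put
$$
Z_r(S)=\sum_{i\in S}\alpha_i\xi_i-\sum_{i\in[r]\setminus S}\gamma_i\xi_i-\xi_0.
$$
To a maximal chain $\varnothing=C_0\subset\cdots\subset C_r=[r]$ we attach its *chain law*. This is the probability measure on the chain that gives $\{C_j,\ldots,C_r\}$ the mass $\mathbb P(Z_r(C_j)\le0)$.

We claim that the law of $\{i\le r:Y_i=\alpha_i\}$ is dominated, on all increasing collections of sets, by a mixture of chain laws. This is trivial for $r=0$. For the induction, write $\alpha,\gamma,p,\xi$ for the data of index $r+1$. It suffices to dominate the product of one chain law with the Bernoulli law of parameter $p$.

For the given chain, let $Z_j=Z_r(C_j)$ and
$$
P_j=\mathbb P(Z_j\le0),\quad P_j^-=\mathbb P(Z_j-\gamma\xi\le0),\quad P_j^+=\mathbb P(Z_j+\alpha\xi\le0),\quad T_j=\frac{P_j-P_j^+}{P_j^--P_j^+}.
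$$
Then $T_0=1$. Set all four quantities to zero for $j=r+1$. We show that, for $0\le j\le r$,
$$
T_j\ge T_{j+1},\qquad(1-T_{j+1})(P_j^+-P_{j+1}^+)\ge p\,(P_j-P_{j+1}). \tag{12}
$$

*Step 3: Proof of (12).* For $j=r$, integrating out $\xi_0$ gives $P_r^+=P_r/(1+\alpha)\ge pP_r$, because $\gamma\le1$.

Let $j<r$ and $C_{j+1}=C_j\cup\{i\}$. Write $U\preceq V$ if the densities satisfy $\phi_U(s)\phi_V(t)\ge\phi_U(t)\phi_V(s)$ for $s<t$. If $W$ has a log-concave density and $\zeta\ge0$ is independent of $W$, then $W-\zeta\preceq W\preceq W+\zeta$. This follows by conditioning on $\zeta$. Nontrivial linear combinations of independent exponential variables have log-concave densities. We have $Z_j=W-\gamma_i\xi_i$ and $Z_{j+1}=W+\alpha_i\xi_i$ for such a combination $W$, so $Z_j\preceq W\preceq Z_{j+1}$.

Put $L_g(U)=\mathbb E[e^{-U/g};U>0]$. Then
$$
\frac{1-T_j}{T_j}=\frac{L_\gamma(Z_j)}{\mathbb E[e^{Z_j/\alpha};Z_j\le0]}.
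$$
This ratio is nondecreasing along $\preceq$, which proves $T_j\ge T_{j+1}$.

For $g,h>0$ and a standard exponential variable $\xi'$ independent of $V$, conditioning on $V$ gives
$$
\mathbb P(V-g\xi'\le0)-\mathbb P(V+h\xi'\le0)=\frac{g+h}{g}\,L_g(V+h\xi').
$$
With $U=Z_{j+1}$ and $U'=U+\alpha\xi$, this yields
$$
1-T_{j+1}=p\,\frac{L_\gamma(U)}{L_\gamma(U')},\qquad\frac{P_j^+-P_{j+1}^+}{P_j-P_{j+1}}=\frac{L_{\gamma_i}(U')}{L_{\gamma_i}(U)}.
$$
It remains to check that $L_\gamma(U)L_{\gamma_i}(U')-L_{\gamma_i}(U)L_\gamma(U')\ge0$. This difference equals
$$
\iint_{0<s<t}\big[\phi_U(s)\phi_{U'}(t)-\phi_U(t)\phi_{U'}(s)\big]\big[e^{-s/\gamma-t/\gamma_i}-e^{-t/\gamma-s/\gamma_i}\big]\,ds\,dt.
$$
Both brackets are nonnegative, since $U\preceq U'$ and $\gamma\le\gamma_i$.

*Step 4: Insertion.* Choose $H\in\{0,\ldots,r\}$ at random with $\mathbb P(H\ge j)=T_j$. Form the chain $C_0,\ldots,C_H,C_H',\ldots,C_r'$, where $C_j'=C_j\cup\{r+1\}$.

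For an increasing collection, there are $0\le q\le q'\le r+1$ such that it contains $C_j'$ exactly when $j\ge q$, and $C_j$ exactly when $j\ge q'$. Its mass under the mixture of the new chain laws is
$$
T_{q'}P_{q'}^-+\sum_{q\le j<q'}(T_j-T_{j+1})P_j^++(1-T_q)P_q^+
=P_{q'}+\sum_{q\le j<q'}(1-T_{j+1})(P_j^+-P_{j+1}^+).
$$
By (12), this is at least $(1-p)P_{q'}+pP_q$, which is its mass under the product law. The claim follows.

*Step 5: Conclusion.* Let $y_i(S)=\alpha_i$ for $i\in S$, and $y_i(S)=-\gamma_i$ otherwise. Apply the claim to the increasing collection $\{S\subset[n]:\sum_iy_i(S)\ge1\}$. A chain law gives it either mass zero or mass $\mathbb P(Z_n(S)\le0)$ for one of its members $S$.

The vector $(\xi_0,\ldots,\xi_n)/\sum_{i=0}^n\xi_i$ is uniform on an $n$-dimensional simplex. The affine function $\sum_{i\ge1}y_i(S)z_i-z_0$ is nonnegative at the centroid and equals $-1$ at one vertex. Theorem A.3 therefore gives $\mathbb P(Z_n(S)\le0)\le1-(n/(n+1))^n$. By the claim, the same bound holds for $\mathbb P(\sum_iY_i\ge1)$. ∎

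### A.2 Supporting results

**Theorem A.1 (Kellerer [16]).** *For finitely many Polish probability spaces and every bounded Borel cost $c$, one has $\mathsf{MOT}_c(\boldsymbol\mu)=\mathsf D_c(\boldsymbol\mu)$. A Borel set is negligible if and only if it is null for every $\pi\in\Pi(\boldsymbol\mu)$.*

**Theorem A.2 (Delbaen–Schachermayer [8, Lemma A1.1]).** *Let $h_n$ be measurable functions from a finite measure space to $[0,\infty)$. There are $\tilde h_n\in\operatorname{conv}(h_n,h_{n+1},\ldots)$ that converge almost everywhere to a function with values in $[0,\infty]$.*

**Theorem A.3 (Grünbaum [15]).** *A closed half-space that contains the centroid of a convex body in $\mathbb R^n$ contains at least the fraction $(n/(n+1))^n$ of its volume.*
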